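# ALMOST SURE ORDERS OF THE QUASI-LIKELIHOOD AND MODEL SELECTION IN SINGULAR MISSPECIFIED ANALYTIC FAMILIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A compact analytic family of densities, with a square integrable envelope for the complexified log-density, is fitted to independent observations from an unknown distribution. The best approximating density need not be unique, and the information matrices may be singular. We obtain an exact law of the iterated logarithm for the maximized quasi-likelihood, with a rational exponent and an explicit constant.

Suppose further that the envelope has all moments, and that either the quasi-true parameters are finite in number or the log-densities span a finite-dimensional space. We then determine the almost sure order of the likelihood ratio of two models, and the critical penalty for strongly consistent selection, up to a power of log n. This order is governed by sets of directions of codimension at most two. It can exceed the order in probability by a power of n.

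Without the further assumptions, a studentized criterion is strongly consistent with the penalty (2+δ) log log n per parameter. The constant 2 cannot be lowered for this criterion.

*AMS subject classification:* Primary 62F12; secondary 60F15.

*Key words and phrases:* BIC, law of the iterated logarithm, minimal penalty, misspecification, singular model, subanalytic set.

## 1. INTRODUCTION

When the true density lies outside the fitted family, maximum likelihood aims at the member closest to it in Kullback–Leibler information (White (1982)). Nishii (1988) proved that the maximized log-likelihood then exceeds its value at the quasi-true parameter by O(log log n) almost surely. He deduced the strong consistency of criteria of BIC type. His conditions include a unique interior quasi-true parameter and nonsingular information matrices. Both depend on the unknown density. What are the almost sure orders when they fail?

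Several parts of the answer are known. Laws of the iterated logarithm for M-estimators were given by Arcones (1994) and He and Wang (1995). Sin and White (1996) allowed equally good models with different quasi-true densities, using penalties that dominate $(n\log\log n)^{1/2}$; see also Nguyen (2024). For correctly specified models without identifiability, Keribin (2000) treated mixtures, and Gassiat and van Handel (2013) characterized the fluctuations on the scale log log n. Nguyen and Hirose (2026) proved strong consistency of BIC in misspecified factor analysis, assuming a common quasi-true set and a quadratic margin.

The theory of analytic families in Watanabe (2009, 2010) rests on a bound of the variance of the log-density ratio by its mean. Jin (2026) uses a law of the iterated logarithm under such a condition. Without it, Watanabe (2010) worked out an example with learning curves of order $n^{-2/3}$, and Nagayasu and Watanabe (2022) studied the free energy when the optimal density is not unique.

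Section 2 gives the exact almost sure order of the quasi-likelihood for compact analytic families, with no uniqueness, rank or margin condition. Under additional finiteness and moment assumptions, it also gives the almost sure order of the likelihood ratio up to a logarithmic factor. Section 3 derives the critical penalties. It then introduces a criterion for which Nishii's consistency conclusion holds throughout the analytic setting. Section 4 discusses the limits of the results, and Section 5 contains the proofs.

## 2. OBSERVATIONS AND ANALYTIC FAMILIES

Let $x_1,x_2,\dots$ be independent copies of $X$, which has density $g$. Consider densities $f(\cdot|\theta)$, $\theta\in\Theta\subset\mathbb R^p$, with respect to the same measure. Put
$$\ell(x|\theta)=\log f(x|\theta),\qquad L_n(\theta)=n^{-1}\sum_{i=1}^n\ell(x_i|\theta),\qquad e(\theta)=E\,\ell(X|\theta).$$
Let $\hat\theta_n$ be any maximizer of $L_n$. The maximizers of $e$ are the quasi-true parameters, and they form the set $\Theta_g$.

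**ASSUMPTION B1.** The set $\Theta$ is compact and subanalytic. There is an open set $U\subset\mathbb C^p$ containing $\Theta$ such that, for $g$-almost all $x$, $\ell(x|\cdot)$ extends holomorphically to $U$. The extension is real on $U\cap\mathbb R^p$, is measurable in $x$, and satisfies $|\ell(x|z)|\le H(x)$ with $EH(X)^2<\infty$.

*Remark on B1.* A compact set described by finitely many analytic equalities and inequalities is subanalytic. With such a parameter set, B1 holds in the following cases:

- analytic subfamilies of an exponential family, if the sufficient statistic and the log-carrier have second moments;
- positive analytic probabilities on a finite sample space;
- nondegenerate normal mixtures, if $g$ has bounded support.

Finitely many families, nested or not, can be joined into one by making their parameter sets disjoint.

Fix $\theta_g\in\Theta_g$ and define
$$K(\theta)=e(\theta_g)-e(\theta),\qquad \xi(x,\theta)=\ell(x|\theta)-\ell(x|\theta_g)+K(\theta),\qquad \sigma^2(\theta)=E\,\xi(X,\theta)^2 .$$
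Thus $K\ge0$, and $\xi$ is the centered log-density ratio. Let
$$\psi(t)=\max_{\theta\in\Theta}\{t\sigma(\theta)-K(\theta)\}\quad(t\ge0),\qquad \varepsilon_n=(2n^{-1}\log\log n)^{1/2}. \tag{2.1}$$
Balancing a standard deviation against an excess risk is a familiar way to obtain upper bounds (Koltchinskii (2006)). Here it gives exact constants.

**THEOREM 1.** Assume B1. Then one of the following holds.

(a) The function $\psi$ vanishes near 0. Almost surely, $\hat\theta_n\in\Theta_g$ and $L_n(\hat\theta_n)=L_n(\theta_g)$ for all large $n$.

(b) We have $\psi(t)\sim At^\gamma$ as $t\downarrow0$, where $A>0$ and $\gamma\ge1$ is rational, and
$$\limsup_{n\to\infty}\ \{L_n(\hat\theta_n)-L_n(\theta_g)\}/\varepsilon_n^{\gamma}=A\quad\text{a.s.} \tag{2.2}$$
Here $\gamma=1$ if and only if two quasi-true densities differ with positive $g$-probability. If $\gamma>1$, then also
$$\limsup_{n\to\infty}\ \sigma(\hat\theta_n)/\varepsilon_n^{\gamma-1}=\gamma A,\qquad \limsup_{n\to\infty}\ K(\hat\theta_n)/\varepsilon_n^{\gamma}=(\gamma-1)A\quad\text{a.s.} \tag{2.3}$$

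Let $V$ be the covariance matrix of the score at $\theta_g$, and let $W$ be the Hessian of $K$ there. In Nishii's case $\theta_g$ is unique and interior, and $V,W>0$. Then $\gamma=2$ and $2A$ is the largest eigenvalue of $W^{-1}V$, so his three orders follow. In general we obtain the exact condition for his key bound.

**COROLLARY.** Under B1, $n\{L_n(\hat\theta_n)-L_n(\theta_g)\}=O(\log\log n)$ a.s. if and only if $\sigma^2\le CK$ on $\Theta$ for some $C$. Otherwise there is $\delta>0$ such that this quantity exceeds $n^\delta$ infinitely often, a.s.

We turn to the comparison of two families. Let $\Theta_0\subset\Theta$ be compact and subanalytic, with $\theta_g\in\Theta_0$, and set
$$\Lambda_n=n\Big\{\max_\Theta L_n-\max_{\Theta_0}L_n\Big\}. \tag{2.4}$$
For non-nested families, take their union as $\Theta$. Then $\Lambda_n$ is the positive part of the log-likelihood ratio. Theorem 1 bounds $\Lambda_n$ but does not give its order, because the two maxima may cancel to high order.

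**ASSUMPTION B2.** All moments of $H(X)$ are finite, and either

(a) $\Theta_g$ is finite, or

(b) the functions $\ell(\cdot|\theta)$, $\theta\in\Theta$, span a finite-dimensional subspace of $L^2(g)$.

Case (a) includes Nishii's uniqueness condition. Case (b) includes subfamilies of exponential families, such as factor analysis and latent class models. Neither case restricts $V$ or $W$.

Under B2 we attach to (2.4) a function of finitely many variables. In case (b), put $\Theta'=\Theta$ and $\xi^*=\xi$. In case (a), the Łojasiewicz inequality gives a positive integer $N$ with $K\ge c\,\mathrm{dist}(\cdot,\Theta_g)^N$ for some $c>0$. Let $\Theta'$ be the part of $\Theta$ in small disjoint closed balls around the points of $\Theta_g$. On each ball, let $\xi^*(x,\cdot)$ be the Taylor polynomial of $\xi(x,\cdot)$ of degree $2N$ at the center.

In both cases the functions $\xi^*(\cdot,\theta)$ span a space of finite dimension $m$. Choose an orthonormal basis $Y(x)\in\mathbb R^m$ of this space and write $\xi^*(x,\theta)=\langle\eta(\theta),Y(x)\rangle$. Define
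$$\Phi(h)=\max_{\Theta'}\{\langle\eta,h\rangle-K\}-\max_{\Theta'\cap\Theta_0}\{\langle\eta,h\rangle-K\},\qquad h\in\mathbb R^m. \tag{2.5}$$
This function is nonnegative and Lipschitz, and $\Phi(0)=0$. Its order in a direction $u$ of the unit sphere $\mathbb S$ is
$$r(u)=\sup\{a\in[1,2]:\ \Phi(tv)=O(t^a)\text{ as }t\downarrow0,\text{ uniformly for }v\in\mathbb S\text{ near }u\}.$$
Lemma 4 shows that $r$ takes finitely many values, all rational, and has subanalytic level sets. For $k=0,2$, let $a_k$ be the least $a$ for which $\{r\le a\}$ is nonempty and has codimension at most $k$ in $\mathbb S$. Put
$$\rho_w=1-a_0/2,\qquad \rho_s=1-a_2/2. \tag{2.6}$$
If $m=0$, put $\rho_w=\rho_s=0$. These are rational numbers with $0\le\rho_w\le\rho_s\le1/2$.

**THEOREM 2.** Assume B1 and B2.

(i) $\Lambda_n=O_P(n^{\rho_w})$. If $\rho_w>0$, then $\liminf_n P(\Lambda_n>Mn^{\rho_w})>0$ for every $M$.

(ii) There is a constant $b$ such that $\Lambda_n=O(n^{\rho_s}(\log n)^b)$ a.s. If $\rho_s>0$, then
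$$\limsup_{n\to\infty}\Lambda_n/n^{\rho_s}=\infty\quad\text{a.s.}$$

In particular, $\limsup\log(1+\Lambda_n)/\log n=\rho_s$ a.s. Neither exponent depends on the choices made in (2.5).

Codimension two enters through the recurrence of planar Brownian motion and the transience in higher dimensions (Dvoretzky and Erdős (1951), Spitzer (1958)). For the related potential theory of subanalytic sets, see Kaiser (2008).

Our examples use one construction. Let $\eta:\Theta\to\mathbb R^m$ and $K\ge0$ be polynomials vanishing at $\theta_g=0$. Let $g$ be uniform on $\{-1,1\}^m$. On this cube put
$$f(x|\theta)=c\exp\{\langle\eta(\theta),x\rangle-K(\theta)\}$$
with $c$ small, and give the remaining mass to one further point. Then B1 and B2(b) hold, $K$ has its earlier meaning, and $\xi=\langle\eta,x\rangle$.

**EXAMPLE 1.** Take $\Theta=[0,1]$, $\eta=\theta^i$ and $K=\theta^j$, with integers $0<i<j$. Then $\gamma=j/(j-i)$. Hence every rational $\gamma>1$ occurs in Theorem 1.

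In the next two examples, $\theta=(s,y,t)\in[-1,1]^{k+2}$ with $y\in\mathbb R^k$, $\eta(\theta)=\theta$, $\Theta_0=\{t=0\}$, and
$$K=|y|^{2\mu}+s^2|y|^{2\lambda}+s^{2q}+\tfrac12(t-s^q)^2. \tag{2.7}$$
The quasi-true parameter is unique and interior, and $V=I$. Only $W$ is singular.

**EXAMPLE 2.** Let $q\ge2$ be an integer, $\mu=q+1$ and $\lambda=1$. Then $2\Lambda_n$ converges in law to $\chi^2_1$, as in Wilks' theorem. Nevertheless
$$\rho_s=\frac{q-1}{2q-1}\quad(k=1,2),\qquad\qquad \rho_s=0\quad(k\ge3).$$
So a likelihood ratio with the classical limit law can have an almost sure exponent arbitrarily close to $1/2$.

**EXAMPLE 3.** Let $(\mu,\lambda,q)=(5,3,3)$ and $k=3$. Then $\rho_s=0$, but for some $c>0$ we have $\Lambda_n\ge c(\log n)^4$ infinitely often, a.s. Hence the factor $(\log n)^b$ in Theorem 2 cannot be replaced by a power of $\log\log n$.

## 3. MODEL SELECTION

Let the candidates be finitely many compact subanalytic sets $\Theta_i$, $i\ge1$, with union $\Theta$. Model $i$ is assigned an integer number $p_i\ge0$ of parameters. Call $i$ *optimal* if $\Theta_i$ meets $\Theta_g$. Let $I_*$ be the set of optimal indices with least $p_i$. A criterion is *strongly consistent* if a.s. all its minimizers lie in $I_*$ for large $n$. It is *weakly consistent* if they do so with probability tending to one.

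We first consider
$$IC(i)=-2n\max_{\Theta_i}L_n+c_np_i. \tag{3.1}$$
This includes the criteria of Schwarz (1978) and of Hannan and Quinn (1979). We use the notation of Section 2 with $\Theta_0=\bigcup_{i\in I_*}\Theta_i$ and $\theta_g\in\Theta_0$.

**THEOREM 3.** Assume B1, $c_n\to\infty$ and $c_n=o(n)$.

(i) $IC$ is strongly consistent in case (a) of Theorem 1. In case (b) it is strongly consistent if $\liminf c_n/(n\varepsilon_n^\gamma)>2A$.

(ii) Under B2, $IC$ is weakly consistent if and only if $c_n/n^{\rho_w}\to\infty$.

(iii) Under B2, $IC$ is strongly consistent if $c_n/\{n^{\rho_s}(\log n)^b\}\to\infty$. If instead $c_n=O(n^{\rho_s})$, then a.s. it selects outside $I_*$ infinitely often.

Take the two candidates of Example 2, with $q=2$ and $k\le2$. BIC is weakly consistent. Yet it overfits infinitely often, and so does the criterion with $c_n=n^{1/3}$. In Example 3, BIC fails to be strongly consistent although $\rho_s=0$.

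The exponents depend on the unknown $g$, so Theorem 3 does not supply a small penalty that is always safe. We obtain one by studentizing each comparison before optimizing. Define
$$T_n(i)=\inf_{\theta\in\Theta_i}\ \sup_{\theta'\in\Theta}\ \frac{\big[\sum_{j=1}^n\{\ell(x_j|\theta')-\ell(x_j|\theta)\}\big]_+^2}{\sum_{j=1}^n\{\ell(x_j|\theta')-\ell(x_j|\theta)\}^2},\qquad IC^*(i)=T_n(i)+c_np_i, \tag{3.2}$$
where $0/0=0$. Studentized loss differences appear in the test of Vuong (1989), the model confidence sets of Hansen, Lunde and Nason (2011), and the split-sample method of Takatsu and Kuchibhotla (2025). In (3.2) the supremum covers the whole singular family, and the sample is not split.

**THEOREM 4.** Assume B1.

(i) If $c_n=o(n)$ and $\liminf c_n/\log\log n>2$, then $IC^*$ is strongly consistent.

(ii) Suppose that $\theta_g$ is unique and interior and that $V=W>0$. Then for every optimal $i$,
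$$T_n(i)=(1+o(1))\,2n\Big\{\max_\Theta L_n-\max_{\Theta_i}L_n\Big\}\quad\text{a.s.}$$

(iii) Statement (i) is false if 2 is replaced by a smaller number.

By (ii), $T_n$ is equivalent to the usual likelihood ratio statistic in regular, correctly specified problems. The small penalty in (i) is therefore not the result of a change of scale.

## 4. DISCUSSION

We remove Nishii's uniqueness, interior point and rank conditions at the price of compactness and analyticity. Smoothness alone would not give Theorem 1. In the construction of Section 2, the smooth choice $\eta=\theta$, $K=\exp(-1/\theta^2)$ makes $\psi(t)$ of order $t(\log(1/t))^{-1/2}$, which is not a power of $t$.

Two questions remain open. First, we have not found the best logarithmic factor in Theorem 2(ii). In particular, Theorem 3(iii) does not decide whether BIC is strongly consistent when $\rho_s=0$. Second, we do not know whether the finiteness condition in B2 can be removed. For overfitted normal mixtures satisfying B1, for instance, we have in general only Theorems 1, 3(i) and 4 and the Corollary.

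The criterion $IC^*$ requires a minimax optimization, which is harder than maximizing a likelihood. We make no claim about its computation or its predictive performance.

## 5. APPENDIX

The letters $c,C$ denote positive constants that may change from line to line. We write $\xi_n(\theta)=n^{-1}\sum_i\xi(x_i,\theta)$, so that $L_n(\theta)-L_n(\theta_g)=\xi_n(\theta)-K(\theta)$.

*Definable* means globally subanalytic. We use the following facts from van den Dries and Miller (1996). For (F3) see also Miller (1994), and for (F4) see Yomdin and Comte (2004).

**(F1)** Semialgebraic sets, compact subanalytic sets, and restrictions of analytic functions to the latter are definable. First-order formulas preserve definability. Definable sets are Borel, and definable choice and curve selection hold. A bounded definable function of one variable has one-sided limits.

**(F2)** The dimension of a definable set $E$ equals its Hausdorff dimension, and $\dim(\bar E\setminus E)<\dim E$ if $E\neq\emptyset$. The boundary of a definable subset of $\mathbb R^l$ has dimension less than $l$. If $\dim E\ge l$, some projection of $E$ on $l$ coordinates has an interior point.

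**(F3)** For a definable function $F(w,t)$ there is a finite set of rationals with the following property. For each $w$, either $F(w,t)=0$ for all small $t>0$, or $F(w,t)\sim c(w)t^a$ as $t\downarrow0$, with $c(w)\ne0$ and $a$ in that set.

**(F4)** A bounded definable set of dimension at most $l$ can be covered by $O(\delta^{-l})$ balls of radius $\delta$.

Under B1, $K$ and $\sigma^2$ are analytic near $\Theta$. Hence $\psi$ is definable, and under B2 so is $\Phi$.

The first lemma plays the role of the standard form of Watanabe (2009). It needs no relation between $\sigma$ and $K$.

**LEMMA 1.** Under B1 there exist

- a separable real Hilbert space $\mathcal H$;
- a measurable $Z(x)\in\mathcal H$ with $EZ=0$ and $E\|Z\|^2<\infty$;
- finitely many analytic functions $\phi_j$ with $|\phi_j|\le\sigma$ on $\Theta$, and continuous maps $w_j:\Theta\to\mathcal H$,

such that for almost all $x$ and all $\theta\in\Theta$,
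$$\xi(x,\theta)=\langle Z(x),v(\theta)\rangle,\qquad v(\theta)=\sum_j\phi_j(\theta)w_j(\theta). \tag{5.1}$$
In particular, $\|v\|\le C\sigma$.

*Proof.* For real $u$ with $Eu(X)^2\le1$, put $\phi_u(z)=E\{u(X)\xi(X,z)\}$. This function is holomorphic on $U$. On $\Theta$ it is real and satisfies $|\phi_u|\le\sigma$.

Fix $z_0\in\Theta$. The ring of holomorphic germs at $z_0$ is Noetherian. So the ideal $I$ generated by all the $\phi_u$ is generated by finitely many of them, say $\phi_1,\dots,\phi_l$.

Let $\mathfrak m$ be the maximal ideal, and let $\tau$ be a linear functional vanishing on $I+\mathfrak m^s$. It is a finite combination of derivatives at $z_0$. By Cauchy's estimates $\tau(\xi(X,\cdot))$ is square integrable, and
$$E\{u(X)\tau(\xi(X,\cdot))\}=\tau(\phi_u)=0\quad\text{for all }u.$$
Thus $\tau(\xi(X,\cdot))=0$ a.s. Each $I+\mathfrak m^s$ has finite codimension, and $\bigcap_s(I+\mathfrak m^s)=I$ by Krull's theorem. Hence the germ of $\xi(x,\cdot)$ lies in $I$ for almost all $x$.

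We now use Cartan's division theorem with bounds (Gunning and Rossi (1965), Section II.D). It provides a polydisc $\Delta\Subset U$ around $z_0$ and a constant $C$ such that every bounded holomorphic $F$ on $U$ with germ in $I$ can be written $F=\sum F_j\phi_j$ on $\Delta$, with $F_j$ holomorphic and $\sup_\Delta|F_j|\le C\sup_U|F|$.

Let $\mathcal A$ be the Hilbert space of square integrable holomorphic functions on $\Delta$. Define the bounded operator $T:\mathcal A^l\to\mathcal A$ by $T(F_1,\dots,F_l)=\sum F_j\phi_j$. Let $Z(x)$ be the solution of $TZ=\xi(x,\cdot)$ in $(\ker T)^\perp$. It has the least norm among all solutions, so $\|Z(x)\|\le C(H(x)+EH)$.

If $k_z\in\mathcal A$ represents evaluation at $z$, then $\langle Z(x),T^*k_z\rangle=\xi(x,z)$. The vectors $T^*k_z$ span a dense subspace of $(\ker T)^\perp$. It follows that $Z$ is measurable and has mean zero.

Finally, cover $\Theta$ by finitely many such polydiscs, and take a continuous partition of unity with compact supports in them. Let $\mathcal H$ be the direct sum of the spaces $\mathcal A^l$, with the real part of the inner product. Let $w_j(\theta)$ be $k_\theta$ in the appropriate summand, multiplied by the corresponding partition function. This gives (5.1). ∎

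**LEMMA 2.** Assume B1. Let $\bar Z_n$ be the mean of the $Z(x_i)$, and let $\hat\sigma_n^2(\theta)$ be the sample variance of the $\xi(x_i,\theta)$. Almost surely, $\|\bar Z_n\|=O(\varepsilon_n)$ and, uniformly on $\Theta$,
$$|\xi_n(\theta)|\le(1+o(1))\,\varepsilon_n\sigma(\theta),\qquad \hat\sigma_n^2(\theta)=(1+o(1))\,\sigma^2(\theta).$$

*Proof.* For a centered square integrable variable in Hilbert space, the compact law of the iterated logarithm states that the distance from $\bar Z_n/\varepsilon_n$ to the compact set $\mathcal K=\{E(uZ):Eu^2\le1\}$ tends to zero a.s. (Ledoux and Talagrand (1991), Chapter 8). For $y\in\mathcal K$, the Cauchy–Schwarz inequality gives $|\langle y,v(\theta)\rangle|\le\sigma(\theta)$. Together with $\|v\|\le C\sigma$, this proves the first two assertions.

By the strong law for Hilbert–Schmidt operators, the sample covariance operator of $Z$ converges in norm. Evaluating its quadratic form at $v(\theta)$ proves the last assertion. ∎

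**Proof of Theorem 1.** We have $0\le\psi(t)\le t\max\sigma$, so (F3) gives the two alternatives. By compactness, $\psi(t)/t\to\max_{\Theta_g}\sigma$. This proves the statement about $\gamma=1$.

If $\psi(t_0)=0$ for some $t_0>0$, then $K\ge t_0\sigma$. Lemma 2 gives $\xi_n-K\le-K/2$ for large $n$, and (a) follows.

In case (b), put $D_n=\max(\xi_n-K)$. Lemma 2 gives $D_n\le\psi((1+o(1))\varepsilon_n)$, which is the upper bound in (2.2).

For the lower bound, choose definably a maximizer $\theta(t)$ in (2.1). Then
$$0<t\sigma(\theta(t))\le\psi(2t)-\psi(t)=O(t^\gamma).$$
The bounded definable functions $\theta(t)$ and $(\phi_j/\sigma)(\theta(t))$ converge as $t\downarrow0$. Hence $(v/\sigma)(\theta(t))$ converges in $\mathcal H$ to some $v_0$, and $E\langle Z,v_0\rangle^2=1$. By the scalar law of the iterated logarithm, a.s. $\langle\bar Z_n,v_0\rangle/\varepsilon_n\to1$ along a subsequence. Along it,
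$$D_n\ge(1+o(1))\,\varepsilon_n\sigma(\theta(\varepsilon_n))-K(\theta(\varepsilon_n))=\psi(\varepsilon_n)+o(\varepsilon_n^\gamma).$$
This proves (2.2).

Now let $\gamma>1$ and $\kappa=\gamma/(\gamma-1)$. Fix a sample path on which Lemma 2 and (2.2) hold. Put
$$\alpha_n=\frac{\sigma(\hat\theta_n)}{\varepsilon_n^{\gamma-1}},\qquad \beta_n=\frac{K(\hat\theta_n)}{\varepsilon_n^\gamma},\qquad z_n=\frac{\xi_n(\hat\theta_n)}{\varepsilon_n\sigma(\hat\theta_n)}\quad(0/0=0).$$
Then $\limsup|z_n|\le1$ and $z_n\alpha_n-\beta_n=D_n/\varepsilon_n^\gamma\ge0$. By (2.1), for every fixed $\lambda>0$,
$$\beta_n\ge\lambda\alpha_n-A\lambda^\gamma+o(1). \tag{5.2}$$
Taking $\lambda=3$ shows that $\alpha_n$ and $\beta_n$ are bounded. Consider any subsequential limit $(\alpha,\beta,z)$. If $\alpha=0$, then $\beta=0$.

Suppose $\alpha>0$. Along a further subsequence the vector
$$\big(\theta,\ (\phi_j/\sigma)_j,\ \sigma,\ K/\sigma^\kappa\big),$$
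evaluated at $\hat\theta_n$, converges. Its last two entries tend to $0$ and $\beta/\alpha^\kappa$. Curve selection gives a continuous curve in $\{\sigma>0\}$ along which this vector has the same limit.

Fix $\tau>0$. For large $n$ in the subsequence, the intermediate value theorem gives $\theta_n'$ on the curve with $\sigma(\theta_n')=\tau\sigma(\hat\theta_n)$. By (5.1), $(v/\sigma)(\theta_n')-(v/\sigma)(\hat\theta_n)\to0$. Therefore
$$(\xi_n-K)(\theta'_n)/\varepsilon_n^\gamma\to\tau z\alpha-\tau^\kappa\beta .$$
Since $\hat\theta_n$ is a maximizer, the right side is largest at $\tau=1$. Thus $z\alpha=\kappa\beta$.

Choose $\lambda$ with $\alpha=\gamma A\lambda^{\gamma-1}$. Then (5.2) gives $\beta\ge\lambda\alpha/\kappa$, so $\lambda\le z\le1$. Hence $\alpha\le\gamma A$ and $\beta\le(\gamma-1)A$.

For a limit taken along a subsequence attaining (2.2), we have $\alpha>0$ and $A=z\alpha-\beta=z\alpha/\gamma$. This forces equality in both bounds and proves (2.3). ∎

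**Proof of the Corollary.** Optimizing over $t$ shows that $\sigma^2\le CK$ is equivalent to $\psi(t)\le Ct^2/4$ for all $t>0$. Since $\psi(t)\le t\max\sigma$, this holds for some $C$ exactly in case (a) or when $\gamma\ge2$. Now apply Theorem 1. ∎

**LEMMA 3.** Under B1 and B2, $\Lambda_n=n\Phi(\bar Y_n)+o(1)$ a.s., where $\bar Y_n$ is the mean of the $Y(x_i)$. The vector $Y(X)$ has mean zero, identity covariance and all moments.

*Proof.* The values and Taylor coefficients of $\xi$ are centered and bounded by $C(H+EH)$. This gives the statement about $Y$. In case (b) the identity is exact.

In case (a), let $\xi_n^*$ be the sample mean of $\xi^*$. Both $\xi_n$ and $\xi_n^*$ are uniformly $O(\varepsilon_n)$. Comparison with $\theta_g$ shows that all four maximizers in (2.4) and in $\Phi(\bar Y_n)$ have $K=O(\varepsilon_n)$. So they lie within $O(\varepsilon_n^{1/N})$ of $\Theta_g$, and eventually in $\Theta'$. At such points Cauchy's estimates and the strong law for $H$ give
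$$|\xi_n-\xi_n^*|=O(\varepsilon_n^{(2N+1)/N})=o(1/n).\qquad∎$$

This settles Theorem 2 when $m=0$. Assume from now on that $m\ge1$.

**LEMMA 4.** The function $r$ takes finitely many values, all rational. The sets $\{r\le a\}$ are closed and definable. For $k\in\{0,2\}$, put $B_k=\{r<a_k\}$.

(i) The set $B_k$ is closed, and is empty or of codimension greater than $k$. For some $b_0\ge0$,
$$\Phi(h)\le C|h|^{a_k}\,\mathrm{dist}(h/|h|,B_k)^{-b_0}\qquad(0<|h|\le1,\ h/|h|\notin B_k), \tag{5.3}$$
where the distance to the empty set is taken to be 1.

(ii) Suppose $a_k<2$, and let $M>0$. There exist a coordinate projection $\pi:\mathbb R^m\to\mathbb R^l$ with $l\ge\max(1,m-k)$, a closed ball $D\subset\mathbb R^l$ of positive radius, and a bounded definable map $(t,z)\mapsto y_t(z)$ such that
$$\pi y_t(z)=z,\qquad \Phi(t\,y_t(z))\ge Mt^{a_k}\qquad(z\in D,\ t>0\text{ small}). \tag{5.4}$$

*Proof.* Apply (F3) to
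$$F(u,\delta,t)=\max\{\Phi(tv):v\in\mathbb S,\ |v-u|\le\delta\}.$$
Its exponent in $t$ takes finitely many values, each rational or $+\infty$. The exponent does not decrease as $\delta\downarrow0$, and $r(u)$ is the smaller of 2 and its eventual value. So $r$ has finitely many values, and the supremum defining it is attained. The set on which the bound $O(t^a)$ holds locally uniformly is open, and it is definable for rational $a$. This proves the opening statements.

(i) The first sentence follows from the definition of $a_k$. For small $\delta>0$, the number
$$\sup\{\Phi(tv)/t^{a_k}:\ 0<t\le1,\ v\in\mathbb S,\ \mathrm{dist}(v,B_k)\ge\delta\}$$
is finite by compactness. It is a monotone definable function of $\delta$, and hence is $O(\delta^{-b_0})$ by (F3).

(ii) Write $a=a_k$, $\Sigma=\{r\le a\}$ and $l=\dim\Sigma+1$. For $c>0$, let
$$E^c=\{(y,t):1\le|y|\le2,\ t>0,\ \Phi(ty)\ge ct^a\},\qquad E_0^c=\{y:(y,0)\in\overline{E^c}\}.$$
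Let $u\in\Sigma$ and $\delta>0$. Since $a<2$, there is $c>0$ with $F(u,\delta,t)\ge ct^a$ for small $t$. Take a limit point $v$ of the maximizing directions. Then $|v-u|\le\delta$, and $sv\in E_0^c$ for all $s\in[1,2]$.

Thus the closure of the definable set $\bigcup_cE_0^c$ contains $\{su:1\le s\le2,\ u\in\Sigma\}$, which has dimension $l$. The union may be taken over $c=1,1/2,1/3,\dots$. By (F2), there are $c$ and a projection $\pi$ on $l$ coordinates such that $\pi E_0^c$ contains an open ball $O$.

Let $P=\{(\pi y,t):(y,t)\in E^c\}$, and let $Q$ be the part of its boundary lying in $\{t>0\}$. Then $\dim Q\le l$, so $\bar Q\cap\{t=0\}$ has dimension less than $l$. Choose $z_0\in O$ with $(z_0,0)\notin\bar Q$.

A small cylinder $D\times(0,t_0]$, with $D$ centered at $z_0$, misses $Q$. It meets $P$, because $(z_0,0)\in\bar P$. Being connected, it lies in $P$. Definable choice now gives (5.4) with $c$ in place of $M$. Replacing $y_t(z)$ by $Ry_{Rt}(z/R)$ and $D$ by $RD$ changes $c$ into $cR^a$, which is as large as we wish. ∎

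**Proof of Theorem 2.** By Lemma 3 we may replace $\Lambda_n$ by $n\Phi(\bar Y_n)$.

*Part (i).* The vector $\sqrt n\,\bar Y_n$ is asymptotically standard normal, and the closed cone over $B_0$ is a null set. So (5.3) gives the upper bound. For the lower bound, use (5.4) with $k=0$, in which case $y_t(z)=z$. It gives $n\Phi(\bar Y_n)\ge Mn^{\rho_w}$ on the event $\{\sqrt n\,\bar Y_n\in D\}$, whose probability has a positive limit.

*Passage to Brownian motion.* We use the following theorem of Einmahl (1989). Partial sums of centered i.i.d. vectors with identity covariance and a finite moment of order $q>3$ can be constructed together with a standard Brownian motion $\mathcal W$ so that
$$n\bar Y_n=\mathcal W(n)+o(n^{1/q})\quad\text{a.s.} \tag{5.5}$$
Our claims depend only on the law of the sequence $(\bar Y_n)$, so we may use this construction. Take $q\ge4$, with $1/q<\rho_s$ if $\rho_s>0$. The processes
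$$\beta(s)=s\mathcal W(1/s),\qquad \beta_j(s)=2^j\beta(4^{-j}s)$$
are standard Brownian motions. If $1/n=4^{-j}s$ with $s\in[1/4,1]$, then (5.5) gives
$$2^j\bar Y_n=\beta_j(s)+O(2^{-j/2}). \tag{5.6}$$

*Upper bound in (ii).* By the law of the iterated logarithm, a.s. $|\beta_j|\le\log j$ on $[1/4,1]$ for large $j$. If $B_2$ is empty, (5.3) and (5.6) finish the proof.

Otherwise $m\ge4$, and the closed cone $\Gamma$ over $B_2$ has dimension at most $m-3$. By (F4) and scaling, $\Gamma\cap\{|y|\le R\}$ is covered by $C(R/\delta)^{m-3}$ balls of radius $\delta$. The probability that $\beta_j$ comes within $2\delta$ of a given point $y$ at some time $s\ge1/4$ is at most
$$E\big(2\delta/|\beta_j(1/4)-y|\big)^{m-2}\le C\delta^{m-2}.$$
Take $R=1+\log j$ and $\delta=j^{-2}$. The resulting bounds $C(1+\log j)^{m-3}j^{-2}$ are summable. So a.s. $\mathrm{dist}(\beta_j(s),\Gamma)\ge j^{-2}$ on $[1/4,1]$ for large $j$.

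By (5.6), eventually $|\bar Y_n|\le2^{1-j}\log j$, and the direction of $\bar Y_n$ is at distance at least $j^{-3}$ from $B_2$. Since $4^j\le n\le4^{j+1}$, (5.3) gives
$$n\Phi(\bar Y_n)=O\big(n^{\rho_s}(\log n)^{3b_0+1}\big).$$

*Lower bound in (ii).* Let $a=a_2<2$ and fix $M$. Take $\pi,D,y_t$ from (5.4), and put $d=m-l\le2$. For large $j$, set $\delta=2^{-j}$ and
$$w(x)=\int_D1\{|x-y_\delta(z)|\le\delta\}\,dz,\qquad N_j=\int_{1/4}^{1/2}w(\beta_j(s))\,ds .$$
We apply the second moment method to $N_j$.

For $s\ge1/4$ we have $Ew(\beta(s))\le C\delta^m$. The $l$ coordinates kept by $\pi$ are independent of the other $d$, and $\pi y_\delta(z)=z$. Hence, for all $x$ and $u>0$,
$$Ew(x+\beta(u))\le C\min(1,\delta^du^{-d/2})\int_{\mathbb R^l}P\big(|\pi(x+\beta(u))-z|\le\delta\big)\,dz\le C\delta^l\min(1,\delta^du^{-d/2}).$$
Because $d\le2$, the integral of the last expression over $0<u<1$ is at most $Cj\delta^m$. The Markov property now gives $EN_j^2\le Cj\delta^{2m}$.

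Let $\mathcal G_j$ be generated by $\{\beta(s):s\ge4^{-j}\}$. These σ-fields increase, and $N_j$ is $\mathcal G_{j+1}$-measurable. Given $\mathcal G_j$, the path $\beta_j$ on $[0,1]$ is a Brownian bridge from 0 to $\beta_j(1)$.

On the event $\{|\beta_j(1)|\le1\}$, the law of this bridge on $[0,1/2]$ has density at most $2^{m/2}e^{1/2}$ with respect to Wiener measure. Its marginal densities for $s\in[1/4,1/2]$ are also bounded below on bounded sets. So on this event
$$E(N_j|\mathcal G_j)\ge c\delta^m,\qquad E(N_j^2|\mathcal G_j)\le Cj\delta^{2m},$$
and the Cauchy–Schwarz inequality gives $P(N_j>0|\mathcal G_j)\ge c/j$.

The sequence $\beta_j(1)$ is stationary Gaussian with covariances $2^{-|i-j|}I$, and is therefore ergodic. The indices with $|\beta_j(1)|\le1$ thus have positive density. Consequently $\sum_jP(N_j>0|\mathcal G_j)=\infty$ a.s. By Lévy's conditional Borel–Cantelli lemma, $N_j>0$ infinitely often.

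If $N_j>0$, there are $\tau\in[2\cdot4^j,4^{j+1}]$ and $z\in D$ with $|\mathcal W(\tau)/\tau-\delta y_\delta(z)|\le\delta^2$. Since $\Phi$ is Lipschitz,
$$\tau\Phi(\mathcal W(\tau)/\tau)\ge\tau(M\delta^a-C\delta^2)\ge M\tau^{\rho_s}-4C .$$
Let $n=\lfloor\tau\rfloor$. The oscillation of $\mathcal W$ on $[n,n+1]$ is $O(\log n)$ a.s. By (5.5) and the Lipschitz property, the left side therefore differs from $n\Phi(\bar Y_n)$ by $o(n^{\rho_s})$. Hence $\limsup n\Phi(\bar Y_n)/n^{\rho_s}\ge M$ a.s., and $M$ was arbitrary. ∎

**Verification of Examples 2 and 3.** Here $Y(x)=x$ and $\Lambda_n=n\Phi(\bar Y_n)$ exactly. Write $h=(h_1,h_2,h_3)$ with $h_2\in\mathbb R^k$, and let $h$ be small. The full maximizer $(\hat s,\hat y,\hat t)$ and the restricted maximizer $(\tilde s,\tilde y,0)$ are then near 0. The objective is quadratic in $t$, with maximum at $t=s^q+h_3$. Hence
$$\tfrac12(\tilde s^q+h_3)^2\le\Phi(h)\le\tfrac12(\hat s^q+h_3)^2. \tag{5.7}$$

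Compare each maximizer with the point having $s=0$, the same $y$, and the best admissible $t$. This shows that both satisfy
$$s^2|y|^{2\lambda}+s^{2q}\le2|h||s|. \tag{5.8}$$
So $s=O(|h|^{1/(2q-1)})$. Both $\Phi(h)$ and the gain over $s=0$ are therefore $O(|h|^{2q/(2q-1)})$.

Suppose $|h_2|\ge\delta|h|$ with $\delta>0$ fixed. Using $y$ alone shows that both maxima are at least $c|h|^{2\mu/(2\mu-1)}$. This is of larger order, since $\mu>q$. It follows that both maximizers have $|y|\ge c|h|^{1/(2\mu-1)}$. By (5.8),
$$s=O(|h|^{1-2\lambda/(2\mu-1)}).$$
In Example 2 this gives $s^q=o(|h|)$, so $\Phi(h)=h_3^2/2+o(|h|^2)$, and the $\chi_1^2$ limit follows. In Example 3 it gives $\Phi(h)=O(|h|^2)$. In both examples, $r=2$ off $\{h_2=0\}$.

If $h_2=0$, then $\tilde y=0$ and $3q\tilde s^{2q-1}=h_1$. By (5.7) and the closedness of $\{r\le a\}$, we get $r=2q/(2q-1)$ on $\{h_2=0\}$. This set has codimension $k$, which gives the stated values of $\rho_s$.

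In Example 3, the restricted likelihood equations are
$$h_1=\tilde s(2|\tilde y|^6+9\tilde s^4),\qquad h_2=\tilde y(10|\tilde y|^8+6\tilde s^2|\tilde y|^4).$$
They imply $|\tilde s|\ge|h_1|/(2|h_2|^{2/3}+9|h_1|^{4/5})$. By the test of Dvoretzky and Erdős (1951), three-dimensional Brownian motion satisfies $\liminf_{t\to\infty}t^{-1/2}|\mathcal W(t)|\log t=0$ a.s. So, with $h=\bar Y_n$, (5.5) gives $\sqrt n\,|h_2|\le1/\log n$ for infinitely many $n$.

The other two coordinates are independent of $h_2$. At these times the event $\{1\le\sqrt n|h_1|\le2,\ \sqrt n|h_3|\le1\}$ has conditional probability tending to a positive limit. By Fatou's lemma and the Hewitt–Savage law, it occurs at infinitely many of them. There $|\tilde s|^3\ge cn^{-1/2}(\log n)^2$, and (5.7) gives $\Lambda_n\ge c(\log n)^4$. ∎

**Proof of Theorem 3.** Since $\sup|\xi_n|\to0$ a.s. and $c_n=o(n)$, a non-optimal index is eventually not a minimizer. Put $IC_0=\min_{i\in I_*}IC(i)$.

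Every optimal $i\notin I_*$ satisfies $IC(i)-IC_0\ge c_n-2\Lambda_n$. The sufficient conditions now follow from $\Lambda_n\le n\{L_n(\hat\theta_n)-L_n(\theta_g)\}$ and the upper bounds in Theorems 1 and 2.

Conversely, a model $i$ containing $\hat\theta_n$ satisfies $IC(i)-IC_0\le c_n\max_jp_j-2\Lambda_n$. When this is negative, no minimizer belongs to $I_*$.

If $c_n/n^{\rho_w}$ is bounded along a subsequence, then $\rho_w>0$ because $c_n\to\infty$. By Theorem 2(i), the error probability stays away from zero along that subsequence. If $c_n=O(n^{\rho_s})$, then likewise $\rho_s>0$, and Theorem 2(ii) gives infinitely many errors a.s. ∎

**Proof of Theorem 4.** (i) Let $i\in I_*$, and apply Lemma 2 with $\theta_g$ chosen in $\Theta_i\cap\Theta_g$. Take $\theta=\theta_g$ in (3.2). Since $K\ge0$, the numerator is at most $n^2\xi_n(\theta')^2$, which vanishes if $\sigma(\theta')=0$. The denominator is at least $n\hat\sigma_n^2(\theta')$. Thus a.s.
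$$T_n(i)\le(1+o(1))\,n\varepsilon_n^2=(2+o(1))\log\log n .$$
All the $T_n$ are nonnegative, so every model with more than $p_i$ parameters eventually loses to $i$.

If $j$ is not optimal, take $\theta'=\theta_g$. For large $n$ and all $\theta\in\Theta_j$, the numerator is at least $(n\min_{\Theta_j}K/2)^2$. The denominator is at most $4\sum_{s\le n}H(x_s)^2=O(n)$. Hence $T_n(j)\ge cn$, and $j$ also loses eventually.

(ii) A linear change of parameter makes $V=W=I$. Fix a small $\delta>0$. By Cauchy's estimates and the strong law, there is an open ball $O\subset\Theta$ around $\theta_g$ such that, a.s. for large $n$:

- the eigenvalues of $-\nabla^2L_n$ on $O$ lie in $[1-\delta,1+\delta]$;
- for $\theta,\theta'\in O$, the denominator in (3.2) lies between $(1-\delta)n|\theta'-\theta|^2$ and $(1+\delta)n|\theta'-\theta|^2$.

Both $\hat\theta_n$ and the maximizer $\tilde\theta_n$ over $\Theta_i$ tend to $\theta_g$. In particular $\nabla L_n(\hat\theta_n)=0$ eventually. Therefore, on $O$,
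$$|\nabla L_n(\theta)|^2=(1+O(\delta))\,2\{L_n(\hat\theta_n)-L_n(\theta)\}. \tag{5.9}$$
Put $R_n=2n\{L_n(\hat\theta_n)-L_n(\tilde\theta_n)\}$, which is $o(n)$.

For $\theta\in\Theta_i\cap O$, let $\theta'\to\theta$ along the gradient. The supremum in (3.2) is then at least $n|\nabla L_n(\theta)|^2/(1+\delta)\ge(1-O(\delta))R_n$. For $\theta\notin O$ it is at least $cn$, as in (i). Hence $T_n(i)\ge(1-O(\delta))R_n$.

For the reverse inequality, take $\theta=\tilde\theta_n$. Points $\theta'\notin O$ contribute zero for large $n$. For $\theta'\in O$, concavity bounds the ratio by $n|\nabla L_n(\tilde\theta_n)|^2/(1-\delta)$. By (5.9) this is at most $(1+O(\delta))R_n$. Now let $\delta\downarrow0$.

(iii) Let $g=N(0,1)$. Compare $\{N(0,1)\}$, with $p_1=0$, and $\{N(\theta,1):|\theta|\le1\}$, with $p_2=1$. Then $T_n(2)=0$, and (ii) gives $T_n(1)=(1+o(1))\,n\bar x_n^2$. If $c_n=c\log\log n$ with $c<2$, the law of the iterated logarithm shows that the larger model is selected infinitely often, a.s. ∎
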